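# The Price of Robustness for Empirical Bayes Confidence Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how short an empirical Bayes confidence set can be if it must keep its coverage under every effect distribution with Gaussian even moments up to order $k$. We work in the homoskedastic normal means model with these moments known. The price of robustness is the relative excess expected length over the parametric interval when the effects are Gaussian. We find an optimal set at each signal-to-noise ratio $\mu$. As $k\to\infty$ at any fixed confidence level, the largest price over $\mu$ is asymptotic to $\pi^2/(6k)$ for sets, and to $\pi^2/(4k)$ for possibly randomized intervals. For the interval of Armstrong, Kolesár and Plagborg-Møller, it is at least of order $k^{-1/2}$. At the 95% level with $k=4$, their interval pays up to 36.6%, while the best achievable worst-case price lies between 11.7% and 12.1%. If $\mu\to0$ and $n\mu^{k+2}\to0$, our lower bounds apply to every procedure with average coverage based on $n$ observations, whether or not it uses moments.

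## 1 Introduction

Studies of teachers, hospitals and neighborhoods routinely shrink noisy unit-level estimates toward a common value. The classical empirical Bayes confidence interval (EBCI) of Morris (1983) treats the true effects as Gaussian, and it can undercover badly when they are not. Armstrong, Kolesár and Plagborg-Møller (2022, henceforth AKP) enlarge its critical value until coverage holds for all effect distributions with given second and fourth moments. When the effects are Gaussian, this repair is cheap unless the signal is weak. With a weak signal, AKP find that their interval is up to 39% longer than the parametric one at conventional levels. Optimizing the shrinkage factor brings the loss below 20%.

These figures bound the cost of robustness from above. They refer to fixed-length intervals with linear centers, and leave open how much of the loss is unavoidable. We answer this question over all procedures, including nonlinear, variable-length and randomized ones. As in AKP's efficiency calculations, we take the noise variance and the first $k/2$ even moments of the effects as known, and evaluate length under Gaussian effects.

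We first find an optimal confidence set at every signal-to-noise ratio. It inverts a family of tests whose level is a polynomial in the hypothesized effect. Its price is largest in the weak-signal limit, where it is the value of a problem with no data.

Our main result evaluates this worst-case price as the number of moments grows. The constants do not depend on the confidence level. The table collects the results; the first two columns are for 95% coverage.

| Worst-case price | $k=2$ | $k=4$ | $k\to\infty$ |
|---|---|---|---|
| AKP's robust EBCI | 128% | 36.6% | at least of order $k^{-1/2}$ |
| Best interval (possibly randomized) | 52.1% | 11.7–12.1% | $\sim\pi^2/(4k)$ |
| Best set | 52.1% | 11.7–12.1% | $\sim\pi^2/(6k)$ |

The difference in rates has a simple source. With a weak signal, the coverage of AKP's interval is nearly a step function of the effect. Moments up to order $k$ locate such a step only to within $k^{-1/2}$. Blurring the endpoints on this scale removes the problem, at a cost equal to the square of the scale. Optimizing the linear shrinkage factor also blurs the endpoints, but we show that it still loses at least a factor of order $\log k$.

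Finally, one might hope to escape these bounds by estimating the entire effect distribution. We show that this is impossible when the signal-to-noise ratio $\mu$ tends to zero and $n\mu^{k+2}\to0$. If also $n\mu^k\to\infty$, the bounds are attained by procedures with finite-sample average coverage that are tuned to $\mu$.

Section 2 treats the second moment in the weak-signal limit. Section 3 derives the optimal set. Section 4 states the main results, and Section 5 relates them to earlier work. Proofs are in the appendices.

## 2 Simple example

After centering and rescaling, we observe $Y\mid\theta\sim N(\theta,1)$, where $\theta\sim G$ and $E\theta^2=\mu$. Put $w=\mu/(1+\mu)$ and $X=\theta/\sqrt\mu$. Let $Z$ denote an independent standard normal variable, with density $\phi$ and cdf $\Phi$. Fix $\alpha\in(0,1)$ and let $z=\Phi^{-1}(1-\alpha/2)$. The parametric EBCI is $wY\pm z\sqrt w$.

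When $\mu$ is small, $Y$ says almost nothing about $X$, so we must cover $X$ knowing only that $EX^2=1$. AKP's interval then reduces to the Chebyshev interval $\pm\alpha^{-1/2}$. Ramdas and Manole (2023) observed that the interval $\pm\sqrt{V/\alpha}$, with $V$ independent and uniform on $[0,1]$, is also valid. It misses a point $x$ with probability at most $\alpha x^2$, and its expected length is $4/(3\sqrt\alpha)$.

For $\alpha\le1/3$, nothing shorter is possible. Suppose the law of $X$ is a mixture giving weight $\eta$ to the uniform distribution on $[-T,T]$. A random set $S$ independent of $X$, with Lebesgue measure $|S|$, misses $X$ with probability at least $\eta(1-E|S|/2T)$. Coverage $1-\alpha$ therefore requires
$$E|S|\ge 2T(1-\alpha/\eta). \tag{1}$$
Take $\eta=3\alpha$ and $T=\alpha^{-1/2}$, with the remaining mass at zero. This is the extremal distribution in Gauss's inequality, and (1) gives $4/(3\sqrt\alpha)$.

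The role of $V$ can be played by a $p$-value. The nonrandomized interval
$$C^\circ(Y)=\{t:\ \Phi(\operatorname{sgn}(t)Y-|t|)\ge \alpha t^2/\mu\} \tag{2}$$
misses $\theta=t$ with probability $\min\{\alpha t^2/\mu,1\}$. It therefore has coverage at least $1-\alpha$ whenever $E\theta^2=\mu$, for any $\mu$.

## 3 Optimal robust confidence sets

Let $k\ge2$ be even. Let $\mathcal F_k$ be the distributions whose moments of orders $2,4,\dots,k$ equal those of $Z$. Let $\mathcal G_k(\mu)$ be the laws of $\sqrt\mu X$ with $X\sim F\in\mathcal F_k$. The benchmark is $G_\mu=N(0,\mu)$.

A *rule* is a set $C\subseteq\mathbb R$ that depends on $Y$ and on independent randomization, with $\{t\in C\}$ jointly measurable. It is *$k$-robust* if $P_G(\theta\in C)\ge1-\alpha$ for all $G\in\mathcal G_k(\mu)$. Its *price* is
$$\frac{E_{G_\mu}|C|}{2z\sqrt w}-1 .$$
Let $R_k(\mu)$ be the infimal price of $k$-robust rules, and $R_k^I(\mu)$ the infimum over rules that always report an interval. AKP's baseline interval at the Gaussian kurtosis is the shortest $4$-robust interval of the form $wY\pm\chi$.

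Let $\mathcal Q_k$ be the set of even polynomials $q\ge0$ of degree at most $k$ with $Eq(Z)\le\alpha$. For $q\in\mathcal Q_k$, define
$$C_q(y)=\{t:\operatorname{pv}(y,t)>q(t/\sqrt\mu)\},$$
$$\operatorname{pv}(y,t)=\Phi\big(-|y-t/w|+t/\mu\big)+\Phi\big(-|y-t/w|-t/\mu\big).$$

**Theorem 3.1.** *For every $\mu>0$, each $C_q$ is $k$-robust, and the infimum $R_k(\mu)$ is attained by one of them. The expected length $E_{G_\mu}|C_q|$ is convex in $q$.*

The search over all rules thus reduces to a convex program in the $k/2+1$ coefficients of $q$. The optimal set needs no randomization, but we do not claim that it is always connected or nonempty. This is why we track $R_k^I$ separately.

## 4 Main results

### 4.1 The worst-case price

Call a random set $S$, independent of $X$, *$k$-robust* if $P(X\in S)\ge1-\alpha$ whenever $X\sim F\in\mathcal F_k$. Let $\ell_k$ be the infimum of $E|S|$ over such sets, and $\ell_k^I$ the infimum over such intervals.

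**Theorem 4.1.** *For every $k$ and $\alpha$,*
$$\sup_{\mu>0}R_k(\mu)=\lim_{\mu\to0}R_k(\mu)=\frac{\ell_k}{2z}-1=:R_k^*,\qquad \ell_k=\min_{q\in\mathcal Q_k}\int(1-q(x))_+\,dx .$$
*Likewise, $\sup_\mu R^I_k(\mu)=\lim_{\mu\to0}R^I_k(\mu)=\ell_k^I/(2z)-1=:R_k^{I*}$. If $\alpha\le1/3$, then $\ell_2=\ell_2^I=4/(3\sqrt\alpha)$. If $\alpha=0.05$, then $4.381\le\ell_4\le\ell_4^I\le4.391$.*

The upper bound for $k=4$ comes from the interval
$$wY\pm\sqrt w\,\Big(\tfrac12+\tfrac32\sqrt{V/\alpha}\Big)^{1/2}. \tag{3}$$
It is $4$-robust, and at $\alpha=0.05$ its price is 12.0% for every $\mu$.

**Remark 4.1 (AKP's interval).** The worst-case price of AKP's interval is $t/z-1$, where $[-t,t]$ is the shortest nonrandom symmetric $k$-robust interval. This follows from (9) and the limit taken in Appendix C.4. For $\alpha\le1/3$, the sharp Chebyshev and Cantelli inequalities give $t^2=1/\alpha$ when $k=2$, and $t^2=1+\sqrt{2(1-\alpha)/\alpha}$ when $k=4$. These yield the first two entries of the table. At $\alpha=0.1$, the second formula gives the 39% that AKP report.

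### 4.2 Many moments

**Theorem 4.2.** *For every fixed $\alpha\in(0,1)$, as $k\to\infty$ through even integers,*
$$kR_k^*\to\frac{\pi^2}{6},\qquad kR_k^{I*}\to\frac{\pi^2}{4}.$$

The interval constant is attained by jittering the center of the parametric EBCI by an amount of order $\sqrt{w/k}$ and lengthening it slightly. Insisting on a connected set raises the price by one half in the limit. The limits are not accurate approximations for small $k$, as the values in Theorem 4.1 show.

### 4.3 Inefficiency of linear intervals

Let $R_k^{\rm lin}(\mu)$ be the infimal price of $k$-robust intervals $aY\pm\chi$ with nonrandom $a$ and $\chi$. This is the price of AKP's "optimal robust EBCI." Let $R_k^{\rm AKP}(\mu)$ be the infimum with $a=w$.

**Proposition 4.1.** *For fixed $\alpha$,*
$$\liminf_{k\to\infty}\sqrt k\,\liminf_{\mu\to0}R_k^{\rm AKP}(\mu)>0,\qquad \liminf_{k\to\infty}\frac{k}{\log k}\,\liminf_{\mu\to0}R_k^{\rm lin}(\mu)\ge\frac14 .$$

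When coverage is required at every parameter value, linear fixed-length intervals are close to optimal in a wide class of Gaussian problems (Donoho, 1994; Armstrong and Kolesár, 2018). Under empirical Bayes coverage, there is no such guarantee that is uniform in $\alpha$.

**Proposition 4.2.** *Let $\alpha\to0$ and $\mu=\alpha z^2$. Every $2$-robust interval $aY\pm\chi$ has $\chi\ge z/(1+\sqrt3)$. The $2$-robust interval (2) satisfies*
$$\sup_{G\in\mathcal G_2(\mu)}E_G|C^\circ|=O\big(\sqrt{\log z}\big).$$

The ratio of lengths therefore diverges, under all distributions in the class at once.

### 4.4 Procedures that use the full sample

Now let $Y_i\mid\theta\sim N(\theta_i,1)$ be independent for $i=1,\dots,n$, and let the sets $C_1,\dots,C_n$ depend on all the data. Require average coverage at every parameter vector:
$$\frac1n\sum_{i=1}^nP(\theta_i\in C_i\mid\theta)\ge1-\alpha\quad\text{for all }\theta\in\mathbb R^n. \tag{4}$$
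Let $\Pi_n(\mu)$ be the infimum, subject to (4), of the average price when the $\theta_i$ are i.i.d. $G_\mu$. The procedure may be tuned to $\mu$. Define $\Pi_n^I(\mu)$ in the same way for intervals.

**Theorem 4.3.** *Fix $k$ and $\alpha$, and let $\mu_n\to0$.*

1. *If $n\mu_n^{k+2}\to0$, then $\liminf\Pi_n(\mu_n)\ge R_k^*$. This remains true if (4) is weakened to asymptotic empirical Bayes coverage, averaged over $i$, along every sequence $G_n\in\mathcal G_k(\mu_n)$.*
2. *If $n\mu_n^{k}\to\infty$, then $\limsup\Pi_n(\mu_n)\le R_k^*$.*

*Both statements also hold with $\Pi_n^I$ and $R_k^{I*}$.*

If $n\asymp\mu^{-p}$ with $p>2$ not an even integer, the limiting price is thus a step function of $p$, equal to $R_k^*$ on $(k,k+2)$. In particular, when $n\mu^4\to0$, every valid 95% procedure is asymptotically at least 52% longer than the parametric EBCI. This does not conflict with AKP's coverage theorem, which keeps $\mu$ fixed.

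## 5 Comparison with other approaches

**Nonparametric empirical Bayes.** Kim and Sen (2026) characterize the shortest marginal coverage set for a known effect distribution and estimate it by smooth nonparametric maximum likelihood. Xie (2026) constructs intervals from estimated posterior quantiles and derives logarithmic minimax rates for these quantiles. Their lower bounds concern estimation and coverage error. Ours concern length under a coverage constraint, and Theorem 4.3 identifies a regime in which nonparametric methods cannot improve on moments. Its lower bound uses the familiar device of matching moments (e.g., Cai and Low, 2011).

**Tests with prior information.** Minimizing expected length by inverting most powerful tests is due to Pratt (1961, 1963). The $p$-value in Section 3 is that of Yu and Hoff (2018) and Hoff (2022), whose tests all have level $\alpha$. Theorem 3.1 combines their construction with the moment duality of Isii (1962), which determines how the level should vary.

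**Moment inequalities.** Huber (2019) and Ramdas and Manole (2023) sharpen Markov-type inequalities by randomization. The upper bounds for $k=2$ and $k=4$ are instances of the latter paper's inequality. The order $k^{-1/2}$ for a fixed cutoff is classical in the Chebyshev–Markov–Stieltjes theory; see Lindsay and Basak (2000). Smoothing by a band-limited kernel before approximating by polynomials appears in Kane, Nelson and Woodruff (2010). The two kernels we use are those of Bohman (1960) and Vaaler (1985). To our knowledge, the sharp constants in Theorem 4.2 and the lower bounds that establish them are new.

## Appendix A Moment problems

For a random set $S$, write $p(x)=P(x\in S)$, so that $E|S|=\int p$. Multiplying $S$ by an independent random sign preserves robustness and expected length and makes $p$ even. We call this *symmetrizing*.

Let $g(x)=(x^2,x^4,\dots,x^k)$ and let $\mathcal M$ be the convex hull of $g(\mathbb R)$. Each point of $\mathcal M$ is the moment vector of a finitely supported symmetric distribution.

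Call a linear functional $\mathcal L$ on even polynomials of degree at most $k$ *positive* if $\mathcal Lq>0$ for every nonzero $q\ge0$. Then $m=\mathcal L(g)/\mathcal L(1)$ is interior to $\mathcal M$. Otherwise, a supporting or separating hyperplane would give a nonzero polynomial $\beta'(g-m)\ge0$ annihilated by $\mathcal L$.

**Lemma A.1.** *Let $r:\mathbb R\to[0,1]$ be even, with $\int r\,dF\le\alpha$ for all finitely supported symmetric $F\in\mathcal F_k$. Then $r\le q$ for some $q\in\mathcal Q_k$. Consequently, $\ell_k=\min_{\mathcal Q_k}J$, where $J(q)=\int(1-q)_+$.*

*Proof.* Let $U(m)$ be the supremum of $\int r\,dF$ over finitely supported symmetric $F$ with moment vector $m$. It is concave and bounded on $\mathcal M$, so it has a supergradient $\beta$ at the interior point $m_0=Eg(Z)$. The polynomial $q=U(m_0)+\beta'(g-m_0)$ satisfies $q(x)\ge U(g(x))\ge r(x)$ and $Eq(Z)=U(m_0)\le\alpha$.

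A symmetrized $k$-robust set therefore has $p\ge(1-q)_+$ for some $q\in\mathcal Q_k$. Conversely, $\{x:q(x)<V\}$ is $k$-robust and has $p=(1-q)_+$. The set $\mathcal Q_k$ is compact, because $E|q(Z)|$ is a norm. By Fatou's lemma, the minimum is attained. ∎

**Lemma A.2.** *For each $\varepsilon>0$, there are $\Lambda>0$ and a symmetric, compactly supported $F\in\mathcal F_k$ such that every measurable $p:\mathbb R\to[0,1]$ satisfies*
$$\int p\,dx\ge\ell_k-\varepsilon+\Lambda\Big(\int p\,dF-(1-\alpha)\Big).$$

*Proof.* Let $q^*$ minimize $J$ over $\mathcal Q_k$. It is nonconstant, so $A=\{q^*<1\}$ is bounded. It is also symmetric and has positive measure.

The function $J$ is convex, and $\alpha x^2/2$ is a Slater point. Hence there is $\lambda\ge0$ such that $q^*$ minimizes $J(q)+\lambda Eq(Z)$ over all even $q\ge0$ of degree at most $k$, and $\lambda(Eq^*(Z)-\alpha)=0$. Differentiating along $q^*+sq$ and along $(1-s)q^*$ at $s=0^+$ gives
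$$\int_Aq\le\lambda Eq(Z),\qquad \int_Aq^*\ge\lambda\alpha .$$
The second inequality implies $\ell_k=|A|-\int_Aq^*\le|A|-\lambda\alpha$.

Put $\Lambda=\lambda+\varepsilon$. By the first inequality, $q\mapsto Eq(Z)-\Lambda^{-1}\int_Aq$ is positive. It is therefore represented by a finitely supported symmetric measure $\nu\ge0$, and $F=\nu+\Lambda^{-1}1_A\,dx$ belongs to $\mathcal F_k$. Finally,
$$\Lambda\Big(1-\int p\,dF\Big)\ge\int_A(1-p)\ge|A|-\int p,$$
which gives the claim. ∎

Let $h_j$ be the Hermite polynomials orthonormal with respect to $\phi$.

**Lemma A.3.** *Consider a sequence of problems with $\mu\to0$ and $n\mu^{k+2}\to0$, where $n\ge1$ may stay bounded. Suppose that $\liminf n^{-1}\sum_iP(\theta_i\in C_i)\ge1-\alpha$ whenever the $\theta_i/\sqrt\mu$ are i.i.d. from a fixed symmetric, compactly supported $F\in\mathcal F_k$. Then*
$$\liminf\frac1{n\sqrt\mu}\sum_iE_{G_\mu}|C_i|\ge\ell_k .$$
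*If the $C_i$ are intervals, the bound holds with $\ell_k^I$.*

*Proof.* Fix such an $F$. By Mehler's formula, the $\chi^2$ divergence of the marginal law of $Y_i$ from $N(0,1+\mu)$ is $\sum_{j\ge1}w^j(\int h_j\,dF)^2$. The terms with $j\le k+1$ vanish, and $\sum_j2^{-j}h_j(x)^2$ is bounded on compact sets. The divergence is therefore $O(\mu^{k+2})$.

Conditionally on $\theta_i=\sqrt\mu x$, the data are thus within $o(1)$ of $N(0,1+\mu)^{\otimes n}$ in total variation, uniformly over $x$ in the support of $F$.

Let $S_n$ be the symmetrized version of $C_I/\sqrt\mu$ under the benchmark, where $I$ is a uniform random index. Its inclusion function $p_n$ then satisfies $\liminf\int p_n\,dF\ge1-\alpha$. Lemma A.2 gives the first claim.

For intervals, take closures and write $S_n=[A_n,B_n]$, coding the empty set as $[\infty,\infty]$. Pass to a subsequence along which $E|S_n|$ tends to its lower limit and $(A_n,B_n)$ converges in law to $(A,B)$ in $[-\infty,\infty]^2$. Put $S=[A,B]\cap\mathbb R$.

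By the portmanteau theorem, $P(x\in S)\ge\limsup p_n(x)$ for each $x$. Since length is lower semicontinuous, $E|S|\le\lim E|S_n|$. The first inequality gives coverage under every finitely supported symmetric $F\in\mathcal F_k$, so $S$ is $k$-robust by Lemma A.1. ∎

## Appendix B Polynomials and frequencies

Put $\omega=\sqrt{2k}$. The two lemmas below show that, under the Gaussian weight, polynomials of degree $k$ resolve frequencies up to $\omega$ and no further.

Call a quantity *negligible* if it is $O(k^{-A})$ for every $A$. Call smooth functions $b=b_k$ *slowly varying* if they are supported in a fixed bounded interval and $\sup|b^{(j)}|\le C_jk^{3j/8}$ for each $j\ge0$.

**Lemma B.1.** *Fix $\varepsilon>0$, and let $b=\phi$ or let $b$ be slowly varying. Then $\int(1-q(x))b(x)e^{i\lambda x}dx$ is negligible, uniformly over $q\in\mathcal Q_k$ and $|\lambda|\ge(1+\varepsilon)\omega$.*

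*Proof.* The constant $\alpha$ lies in $\mathcal Q_k$, so it suffices to treat $q$ in place of $1-q$.

Let $m=k/2$ and $e_j=h_j\sqrt\phi$. A nonnegative polynomial is a sum of two squares. Hence $q\phi=\psi_1^2+\psi_2^2$, with each $\psi_i$ in the span of $e_0,\dots,e_m$ and $\|\psi_1\|_2^2+\|\psi_2\|_2^2\le1$.

Since $2e_j'=\sqrt j\,e_{j-1}-\sqrt{j+1}\,e_{j+1}$, we have $\|\psi_i^{(j)}\|_2\le(m+N)^{j/2}\|\psi_i\|_2$ for $j\le N$. The Leibniz rule and the Cauchy–Schwarz inequality give $\|(q\phi)^{(N)}\|_1\le(2\sqrt{m+N})^N$. Integrating by parts,
$$\Big|\int q\phi\, e^{i\lambda x}dx\Big|\le\big(2\sqrt{m+N}/|\lambda|\big)^N .$$
With $N=\lfloor\sqrt m\rfloor$ this is negligible, because $2\sqrt m=\omega$.

If $b$ is slowly varying, so is $b/\phi$. Hence $b/\phi=\int e^{i\eta x}\beta(\eta)\,d\eta$ with $|\beta(\eta)|\le C_j'\min\{1,(k^{3/8}/|\eta|)^j\}$ for every $j$. For $|\eta|\le\varepsilon\omega/2$, apply the first case with $\varepsilon/2$. The integral of $|\beta|$ over the remaining $\eta$ is negligible. ∎

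**Lemma B.2.** *Fix $\varepsilon\in(0,1)$, and let $P(x)=\int_0^{(1-\varepsilon)\omega}\cos(\lambda x)\beta(\lambda)\,d\lambda$, with $\beta$ real and bounded uniformly in $k$. For large $k$, there is an even polynomial $q\ge1-P$ of degree at most $k$ such that $E[q(Z)-1+P(Z)]$ is negligible.*

*Proof.* Let $d$ be the largest even integer with $2d+2\le k$. For $\lambda>0$, define the polynomial
$$P_\lambda(x)=\int_0^\infty e^{-\lambda y}h_d(x-iy)^2\,dy .$$
Its real part is even. Integration by parts gives $P_\lambda'-i\lambda P_\lambda=-ih_d^2$. Solving this equation,
$$|P_\lambda(x)-P_\lambda(0)e^{i\lambda x}|\le|T(x)|,\qquad T(x)=\int_0^xh_d(s)^2\,ds .$$

By the Hermite differential equation, the real function $u(y)=e^{y^2/4}h_d(iy)/h_d(0)$ solves $u''=(d+\frac12+\frac{y^2}4)u$, with $u(0)=1$ and $u'(0)=0$. Thus $u(y)\ge\cosh(\sqrt d\,y)$. Also, $h_d(0)^2=2^{-d}\binom d{d/2}\ge1/(d+1)$. Restricting the integral to $y\in[1,2]$ gives, for $\lambda\le(1-\varepsilon)\omega$ and large $k$,
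$$P_\lambda(0)\ge\frac{e^{2\sqrt d-\lambda-2}}{4(d+1)}\ge e^{\varepsilon\omega/2}.$$

Integrate $\operatorname{Re}P_\lambda/P_\lambda(0)$ against $\beta$. This yields an even polynomial $\tilde P$ of degree at most $2d$ with $|P-\tilde P|\le\delta|T|$, where $\delta$ is negligible.

Now $|T(x)|\le T(1)+xT(x)$. The right side is an even polynomial of degree $2d+2$. Its Gaussian mean is at most $1/\phi(1)+1$, since $E[ZT(Z)]=Eh_d(Z)^2=1$. Take $q=1-\tilde P+\delta(T(1)+xT)$. ∎

## Appendix C Proofs of the main results

### C.1 Proof of Theorem 3.1

Given $\theta=t$, we have $Y-t/w\sim N(-t/\mu,1)$, so $\operatorname{pv}(Y,t)$ is uniform. Hence $C_q$ misses $t$ with probability $\min\{q(t/\sqrt\mu),1\}$, and it is $k$-robust.

Conversely, let $C$ be $k$-robust. Replace it by $-C(-Y)$ with probability $1/2$. This preserves robustness and expected length, and makes the non-coverage probability even in $t$. By Lemma A.1, that probability is at most $q(t/\sqrt\mu)$ for some $q\in\mathcal Q_k$.

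By Fubini's theorem, $E_{G_\mu}|C|=\int P(t\in C)\,dt$ with $Y\sim N(0,1+\mu)$. The likelihood ratio of $N(t,1)$ to this law is a decreasing function of $|y-t/w|$. By the Neyman–Pearson lemma, $C_q$ minimizes the integrand at each $t$, subject to the bound on non-coverage at $t$.

The minimized integrand is a continuous convex function of $q(t/\sqrt\mu)$. This proves convexity. Attainment follows from Fatou's lemma and compactness of $\mathcal Q_k$. ∎

### C.2 Proof of Theorem 4.2

We prove this theorem first, in the form $k(\ell_k/2z-1)\to\pi^2/6$ and $k(\ell_k^I/2z-1)\to\pi^2/4$. The argument does not use Theorem 4.1. Write $c=\phi(z)$ and fix a small $\varepsilon>0$.

**Lower bound for sets.** Put $\Omega=(1+\varepsilon)\omega$. Let
$$K(s)=1+2\sum_{j\ge1}\gamma_j\cos(js)$$
be smooth and nonnegative. Let $0\le\zeta\le1$ be smooth, equal to one near $z$, and supported in a small neighborhood of $z$ in $(0,\infty)$. Define the even function $f$ by
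$$f=c+(\phi-c)W,\qquad W(x)=1+\zeta(x)\big[K(\Omega(x-z))-1\big]\qquad(x\ge0). \tag{5}$$

We have $W\ge0$, so $f-c$ has the same sign as $\phi-c$ wherever it is nonzero. If the support of $\zeta$ is small enough, depending only on $K$ and $\alpha$, then $f\ge0$.

By Lemma B.1, $\int(1-q)(f-\phi)$ is negligible for $q\in\mathcal Q_k$. Let $q$ minimize $J$. Up to negligible terms,
$$1-\alpha\le\int(1-q)f\le\int(1-q)_+f\le c\,\ell_k+\int_{-z}^z(\phi-c)W(|x|)\,dx . \tag{6}$$

The function $u=(\phi-c)\zeta$ vanishes near zero, with $u(z)=0$ and $u'(z)=-zc$. Integration by parts gives
$$\int_0^zu(x)\cos(\lambda(x-z))\,dx=-zc/\lambda^2+O(\lambda^{-3}).$$
The last integral in (6) therefore equals $1-\alpha-2zc-4zc\,\Omega^{-2}\sum_j\gamma_j/j^2+O(\Omega^{-3})$. It follows that
$$\liminf_k k\Big(\frac{\ell_k}{2z}-1\Big)\ge\frac1{(1+\varepsilon)^2}\sum_{j\ge1}\frac{\gamma_j}{j^2}.$$
Let $K$ concentrate at multiples of $2\pi$. Then $\gamma_j\to1$ with $|\gamma_j|\le1$, and the sum tends to $\pi^2/6$. Finally, let $\varepsilon\to0$.

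**Lower bound for intervals.** We apply the same perturbation to the distribution function instead of the density. Let $\Psi(x)=\int_0^x(\phi-c)$. On $[0,\infty)$, it increases up to $z$ and decreases afterward, and $2\Psi(z)=1-\alpha-2zc>0$. Put $d=(\pi-\varepsilon)/\Omega$ and
$$M=\max\{\Psi(z-d),\Psi(z+d)\}=\Psi(z)-zc\,d^2/2+O(d^3).$$

Define $W$ as in (5), with two changes. Choose $K$ to vanish on $[-\pi+\varepsilon,\pi-\varepsilon]$. Take $\zeta(x)=\zeta_0(k^{3/8}(x-z))$, where $0\le\zeta_0\le1$ is smooth, compactly supported and equal to one near zero. Set
$$\tilde\Psi=M+(\Psi-M)W\ \text{ on }[0,\infty),\qquad f(x)=c+\tilde\Psi'(|x|).$$
For large $k$, this construction has three properties.

* *$\tilde\Psi\le M$ on $[0,\infty)$.* Indeed, $W=0$ on $[z-d,z+d]$, while $\Psi\le M$ and $W\ge0$ elsewhere.
* *$f\ge0$.* On the support of $\zeta$, we have $\Psi-M=O(k^{-3/4})$, $\Psi'=O(k^{-3/8})$ and $W'=O(k^{1/2})$. So $f-\phi=O(k^{-1/4})$ there, and $f=\phi$ elsewhere on $[0,\infty)$.
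* *$\int(1-q)(f-\phi)$ is negligible for $q\in\mathcal Q_k$.* With $b=(\Psi-M)\zeta$, on $[0,\infty)$ we have $f-\phi=\sum_{j\ne0}\gamma_{|j|}(b'+ij\Omega b)e^{ij\Omega(x-z)}$. Both $b$ and $k^{-3/8}b'$ are slowly varying and $\sum_jj|\gamma_j|<\infty$, so Lemma B.1 applies.

Every bounded interval $I$ now satisfies $\int_I(f-c)\le2M$. If $I$ contains zero, this follows from the first property and $\tilde\Psi(0)=0$. Otherwise, the integral is at most $\Psi(z)+o(1)<2M$, because $\tilde\Psi-\Psi\to0$ uniformly.

Let $S$ be a symmetrized $k$-robust interval with $E|S|<\infty$. By Lemma A.1, its inclusion function satisfies $p\ge1-q$ for some $q\in\mathcal Q_k$. Up to negligible terms,
$$1-\alpha\le\int(1-q)f\le\int pf=E\int_Sf\le c\,E|S|+2M .$$
Hence $\ell_k^I\ge2z+zd^2+O(d^3)$, and
$$\liminf_k k\Big(\frac{\ell_k^I}{2z}-1\Big)\ge\frac{(\pi-\varepsilon)^2}{4(1+\varepsilon)^2}.$$
Let $\varepsilon\to0$.

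**Upper bounds.** We use two even integrable kernels $\kappa$. Each has integral one, and $\int\kappa(x)e^{-2\pi itx}dx=0$ for $|t|\ge1$. For each, $H(x)=2\int_0^x\kappa$ satisfies
$$0\le H\le1\ \text{ on }[0,\infty),\qquad 1-H(x)=O(x^{-3})\ \text{ as }x\to\infty. \tag{7}$$
Put $v=\int x(\operatorname{sgn}x-H(x))\,dx$.

The first kernel is Bohman's probability density
$$\kappa(x)=\frac{8\cos^2(\pi x)}{\pi^2(1-4x^2)^2}.$$
It is the normalized square of $\int_{-\pi}^\pi\cos(s/2)e^{isx}ds$. Here $v$ is the variance, which equals $1/4$ by Plancherel's identity.

The second is Vaaler's kernel $\kappa=H'/2$, where
$$H(x)=\frac{\sin^2\pi x}{\pi^2}\Big\{\sum_{j\in\mathbb Z}\frac{\operatorname{sgn}j}{(x-j)^2}+\frac2x\Big\}.$$
By Vaaler (1985, Theorem 6), $\kappa$ is integrable. Its transform $\hat\kappa(t)$ equals $\pi t(1-|t|)\cot(\pi t)+|t|$ for $0<|t|<1$, one at zero, and zero for $|t|\ge1$. Using $\sum_j(x-j)^{-2}=\pi^2/\sin^2\pi x$, we get for $x>0$
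$$1-H(x)=\frac{\sin^2\pi x}{\pi^2}\sum_{j\ge0}\Big(\frac1{x+j}-\frac1{x+j+1}\Big)^2 .$$
The sum is at most $x^{-2}$ and is $O(x^{-3})$, which gives (7). The transform of $H-\operatorname{sgn}$ is $(\hat\kappa(t)-1)/(\pi it)=i\pi t/3+O(t^2)$. Differentiating at zero gives $v=1/6$.

For either kernel, set
$$\Delta=\frac{2\pi}{(1-\varepsilon)\omega},\qquad s=z\Big(1+\frac{(v+\varepsilon)\Delta^2}2\Big),\qquad P(x)=\frac12H\Big(\frac{s+x}\Delta\Big)+\frac12H\Big(\frac{s-x}\Delta\Big).$$
Then $P$ is the convolution of $1_{[-s,s]}$ with $\kappa(\cdot/\Delta)/\Delta$. So $\int P=2s$ and $P\le1$, and $P$ has the form required in Lemma B.2.

Since $H-\operatorname{sgn}$ is odd, (7) and dominated convergence give
$$\begin{aligned}EP(Z)&=2\Phi(s)-1+\Delta\int[\phi(s-\Delta y)-\phi(s)]\,(H-\operatorname{sgn})(y)\,dy\\&=2\Phi(s)-1-zcv\Delta^2+o(\Delta^2)\\&=1-\alpha+\varepsilon zc\Delta^2+o(\Delta^2).\end{aligned}$$
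For large $k$, Lemma B.2 therefore supplies $q\in\mathcal Q_k$ with $q\ge1-P$.

For Bohman's kernel, $P$ is the inclusion function of the interval $\Delta\xi\pm s$ with $\xi\sim\kappa$. This interval is thus $k$-robust, and $\ell_k^I\le2s$.

For Vaaler's kernel, $P\ge0$ on $[-s,s]$, and $P(x)\ge-\frac12[1-H((s+|x|)/\Delta)]$ elsewhere. Hence $\ell_k\le\int P_+=2s+O(\Delta^3)$.

In both cases,
$$k\Big(\frac sz-1\Big)=\frac{\pi^2(v+\varepsilon)}{(1-\varepsilon)^2}. \tag{8}$$
Letting $\varepsilon\to0$ completes the proof. ∎

### C.3 Proof of Theorem 4.1

Write $Y=\theta+Z$. Then
$$\frac{\theta-wY}{\sqrt w}=\sqrt{1-w}\,X-\sqrt w\,Z. \tag{9}$$
The even moments of the right side involve only even moments of $X$. Its law therefore lies in $\mathcal F_k$ whenever the law of $X$ does.

So $wY+\sqrt w\,S$ is a $k$-robust rule for every $k$-robust set $S$. This gives the upper bounds for all $\mu$. Lemma A.3 with $n=1$ gives the matching lower limits as $\mu\to0$. The formula for $\ell_k$ is in Lemma A.1, and Section 2 settles $k=2$.

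For $k=4$, the polynomial $q(x)=\frac{4\alpha}9(x^2-\frac12)^2$ lies in $\mathcal Q_4$. The set $\{q<V\}$ is contained in the interval $\pm(\frac12+\frac32\sqrt{V/\alpha})^{1/2}$, which yields (3). At $\alpha=0.05$, the expected length of this interval is
$$\frac8{45}\Big[\frac{u^{5/2}}5-\frac{u^{3/2}}6\Big]_{u=1/2}^{u=1/2+\sqrt{45}}=4.3907\ldots$$

For the lower bound, mix the uniform law on $[-\sqrt{15/2},\sqrt{15/2}]$, with weight $1/4$, and equal atoms at $\pm1/\sqrt2$, with total weight $3/4$. The second and fourth moments are $1$ and $3$. By (1), $\ell_4\ge\sqrt{30}\,(1-4\alpha)=4.3817\ldots$ ∎

### C.4 Proof of Proposition 4.1

Fix $k$, and take $k$-robust intervals $aY\pm\chi$ along a sequence $\mu\to0$ with $\chi/\sqrt\mu\to t$. We may assume $t\le2z$, since otherwise the limiting price exceeds one.

Coverage under $G_\mu$ requires $\chi^2\ge z^2((1-a)^2\mu+a^2)$. Along a subsequence, therefore, $a/\sqrt\mu\to s$, with $s=0$ if $a=w$. Put $\tau=\sqrt{1+s^2}$ and $t'=t/\tau$. Then $t'\in[z,2z]$ and $\tau\le2$, and the limiting price is $\tau t'/z-1$.

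Since $(\theta-aY)/\sqrt\mu\to X-sZ$, the closed interval $sZ\pm t$ is $k$-robust. Apply Lemma A.1, and then Lemma B.1 with the nonnegative weights $\phi(x)(1\pm\cos\lambda x)$, where $\lambda\ge(1+\varepsilon)\omega$. With $X$ standard normal, and up to negligible terms,
$$1-\alpha\le2\Phi(t')-1-\big|E[\cos(\lambda X)\,1\{|X-sZ|\le t\}]\big| .$$
Conditioning on $X-sZ$ shows that the expectation equals
$$e^{-\lambda^2s^2/(2\tau^2)}\int_{-t'}^{t'}\phi(u)\cos(\lambda u/\tau)\,du=e^{-\lambda^2s^2/(2\tau^2)}\Big[\frac{2\tau\phi(t')\sin(\lambda t'/\tau)}\lambda+O(\lambda^{-2})\Big].$$

Choose $\lambda$ within $2\pi/z$ above $(1+\varepsilon)\omega$ so that the sine is $\pm1$. For some $c'>0$ and all large $k$, up to a negligible term,
$$t'-z\ge c'k^{-1/2}\exp\{-(1+2\varepsilon)^2ks^2\}.$$
Taking $s=0$ proves the first claim.

For the second, put $s_k^2=(1-\varepsilon)\log k/(2(1+2\varepsilon)^2k)$. If $s^2\le s_k^2$, then $t'-z$ is at least of order $k^{-1+\varepsilon/2}$, which dominates $\log k/k$. Otherwise, the price is at least $\tau-1\ge(1+o(1))s_k^2/2$. Let $\varepsilon\to0$. ∎

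### C.5 Proof of Proposition 4.2

The class $\mathcal G_2(\mu)$ contains distributions with mass arbitrarily close to one at zero. Hence $\chi\ge|a|z$.

It also contains the distribution with mass $3\alpha$ at $z/\sqrt3$ and the rest at zero. If $\chi<|1-a|z/\sqrt3$, the interval misses the nonzero atom with probability at least $1/2$, which violates coverage. Combining the two bounds gives $(1+\sqrt3)\chi\ge z(|a|+|1-a|)\ge z$.

Now let $z\ge e$ and $|t|\ge|Y|+2\sqrt{\log z}$. Then
$$\Phi(|Y|-|t|)\le z^{-2}<t^2/z^2=\alpha t^2/\mu,$$
so $t\notin C^\circ$. Thus $E_G|C^\circ|\le2\sqrt{1+\mu}+4\sqrt{\log z}$, and $\mu\to0$. ∎

### C.6 Proof of Theorem 4.3

Part 1 follows from Lemma A.3, because (4) implies empirical Bayes coverage on average over $i$ for every $G$.

For part 2, write $\mu=\mu_n$ and start from a nearly optimal symmetrized $k$-robust set or interval. With a small probability, replace it by $\pm\sqrt{2/\alpha}$. The resulting $S$ has expected length arbitrarily close to $\ell_k$ or $\ell_k^I$, and its worst-case non-coverage is strictly below $\alpha$.

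Apply Lemma A.1 at this smaller level and add a small multiple of $x^k$. We obtain a polynomial $q$ of degree $k$ and $\delta>0$ such that
$$P(x\notin S)\le q(x),\qquad q(x)\ge\delta x^k,\qquad \alpha_1:=Eq(Z)<\alpha .$$
Fix $\alpha_2\in(\alpha_1,\alpha)$, and let $M=n^{-1}\sum_iq(\theta_i/\sqrt\mu)$.

Replacing each $\theta_i^j$ by $\sqrt{j!}\,h_j(Y_i)$ gives an unbiased estimator $\hat M$ of $M$. For $\mu\le1$, the $i$th summand has variance at most $C\mu^{-k}(1+|\theta_i|^{2k-2})$, where $C$ depends only on $q$. Moreover,
$$\sum_i|\theta_i|^{2k-2}\le\Big(\sum_i\theta_i^k\Big)^{2-2/k}\le(n\mu^{k/2}M/\delta)^{2-2/k}.$$
Hence, for every $\theta\in\mathbb R^n$,
$$\operatorname{var}(\hat M\mid\theta)\le\eta_n^3(1+M)^2,\qquad \eta_n^3=C'\big[(n\mu^k)^{-1}+(n\mu^{k/2})^{-2/k}\big]\to0 .$$
By Chebyshev's inequality, $U=(\hat M+\eta_n)/(1-\eta_n)$ satisfies $P(M\le U\mid\theta)\ge1-\eta_n$.

Let $S_1,\dots,S_n$ be copies of $S$, independent of the data. Report
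$$C_i=\begin{cases}\sqrt\mu\,S_i&\text{if }U\le\alpha_2,\\ \{t:\delta(t/\sqrt\mu)^k\le U/\alpha_2\}&\text{otherwise.}\end{cases}$$

On the event $M\le U$, the average non-coverage conditional on the data is at most $\alpha_2$. In the first case it is at most $M$. In the second it is at most $\alpha_2M/U$, by Markov's inequality. So (4) holds once $\alpha_2+\eta_n\le\alpha$.

Under the benchmark, $U\to\alpha_1$ in $L^2$. Hence $E[U^{1/k}1\{U>\alpha_2\}]\to0$, and $E_{G_\mu}|C_i|/\sqrt\mu\to E|S|$. Since $w/\mu\to1$, the result follows. ∎
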